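# On the limiting distribution and local power of the dip test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng and Hall found the limiting distribution of the dip statistic, on the scale $n^{-3/5}$, and described the power of the dip test against local alternatives. We give a short, self-contained proof of their theorem. The density is assumed to be smooth, with a nondegenerate mode, no other stationary point inside its support, and mildly regular tails. The proof rests on a four-point formula for the dip, and on one deterministic inequality that confines the four points to a neighbourhood of the mode. No strong approximation is used. The formula also gives the identity between the dip and excess mass statistics.

*AMS classification:* primary 62G10; secondary 62G20

*Keywords:* Dip test; Excess mass test; Local alternatives; Unimodal distribution; Wiener process

## 1. Introduction

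The dip of Hartigan and Hartigan (1985) measures how far a sample is from being unimodal. If $\widehat F$ is the empirical distribution function of $n$ observations, then
$$D(\widehat F)=\inf_G\,\sup_x|\widehat F(x)-G(x)| .$$
Here $G$ ranges over distribution functions that are convex to the left of some point and concave to its right, an atom being allowed at that point.

For the analogous problem with a strictly concave distribution function, Kiefer and Wolfowitz (1976) obtained the rate $n^{-2/3}$, up to a logarithmic factor. Cheng and Hall (1998a) showed that a nondegenerate mode slows the rate. For a smooth, strongly unimodal density,
$$n^{3/5}D(\widehat F)\to C(F)\,Z \tag{1.1}$$
in distribution, where the law of $Z$ does not depend on $F$. Their main theorem combines (1.1) with a description of local power. Related limit theory is used to calibrate tests by Cheng and Hall (1998b, 1999) and Ameijeiras-Alonso et al. (2019).

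The original proof has two stages. The dip is first identified with half the excess mass statistic of Müller and Sawitzki (1991), by an analysis of the vertices of the Hartigans' optimal fit. The limit of the excess mass is then derived, in outline, from the embedding of Komlós et al. (1975) and an adaptation of Müller and Sawitzki's argument. Continuity of the limit law is stated without proof.

We work with a more explicit functional. Given a function $H$ and points $x_1\le x_2\le x_3\le x_4$, call
$$\sigma_1=H(x_2)-H(x_1),\qquad \sigma_2=H(x_2)-H(x_3),\qquad \sigma_3=H(x_4)-H(x_3)$$
the *steps* of $H$. They are all positive when $H$ rises, falls and rises again. Put $H_\lambda(x)=H(x)-\lambda x$ and
$$z(H)=\sup_{x_1\le\dots\le x_4}\min(\sigma_1,\sigma_2,\sigma_3),\qquad \zeta(H)=\sup_{\lambda\in\mathbb R}z(H_\lambda).$$
We shall show that
$$2D(\widehat F)=\zeta(\widehat F). \tag{1.2}$$
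Because $z$ involves a minimum, a quadruple can be discarded as soon as one of its steps is small. For a quadruple reaching far from the mode, the shape of $F$ always supplies such a step. What remains is a Lipschitz functional of the empirical process near the mode. The main probabilistic tools are then Doob's inequality and the central limit theorem.

Several ideas are borrowed.

- The function constructed in the proof of (1.2) has the convex–linear–concave form used by Hartigan and Hartigan (1985).
- Alternating contact with the two edges of a band is familiar from taut strings (Davies and Kovac, 2004). Bauer et al. (2017) relate distances from classes of functions with few modes to persistence.
- Varying the level $\lambda$ is Müller and Sawitzki's idea.
- The ratio $f'/f^2$ in our tail condition comes from Kiefer and Wolfowitz (1976).
- Dominating noise by drift over dyadic ranges is in the manner of Kim and Pollard (1990).

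Section 2 states the theorem, Section 3 treats the excess mass, and Section 4 contains all proofs. We do not consider Cheng and Hall's separate theorem on the bandwidth test.

## 2. The dip test, and result (1.1)

Let $F$ have density $f$. We assume the following.

> **(2.1)** The set $S=\{f>0\}$ is an open interval on which $f$ is continuously differentiable. At some $x_0\in S$ we have $f'(x_0)=0$, and $f''(x_0)$ exists and is negative. Outside each neighbourhood of $x_0$, the function $\operatorname{sgn}(x_0-x)f'(x)/f(x)^2$ has a positive lower bound on $S$.

Cheng and Hall assume that $f'$ is continuous on $\mathbb R$ and ultimately monotone in each tail, and that $f''$ is Hölder continuous near the unique mode $x_0$, with $f''(x_0)<0$. We take this to mean that $x_0$ is the only stationary point in $S$, and that the tails are the two ends of $S$. Section 3 explains why the theorem would be false otherwise.

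Their conditions then imply (2.1). On compact subsets of $S\setminus\{x_0\}$ the bound follows from continuity. Near the right end of $S$ the derivative is negative and monotone. It must be nondecreasing, because $f'$ vanishes at a finite end and $f$ stays positive towards an infinite one. So $f$ lies above its tangents there. The triangle under a tangent has area $f^2/(2|f'|)\le1$, whence $|f'|/f^2\ge\frac12$. The left end is similar.

To define the local alternatives, let $\psi$ be continuous and compactly supported, with $\int\psi=0$. This includes Cheng and Hall's antisymmetric functions. Put $\Psi(x)=\int_{-\infty}^x\psi$ and $\eta=n^{-1/5}$, and for $c\ge0$ let
$$F_n(x)=F(x)+(c\eta)^3\,\Psi\Big(\frac{x-x_0}{c\eta}\Big).$$
Terms containing $\Psi$ are read as zero when $c=0$. For large $n$, $F_n$ is a distribution function whose density is positive exactly on $S$.

For any function $H$ write
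$$e_1(H)=\sup_{x_1\le x_2}\sigma_1,\qquad e_2(H)=\sup_{x_1\le\dots\le x_4}(\sigma_1+\sigma_3).$$
With $\Theta(y)=\Psi(y)-\frac16|f''(x_0)|y^3$, Cheng and Hall's condition on the alternative is
$$e_2(\Theta)>e_1(\Theta). \tag{2.2}$$

Let $W$ be a two-sided standard Wiener process, and define
$$X_c(y)=f(x_0)^{1/2}W(y)+c^3\Psi(y/c)-\tfrac16|f''(x_0)|\,y^3 .$$
Finally, put $C=\{f(x_0)^3/|f''(x_0)|\}^{1/5}$ and $Z=\frac12\zeta\{W(y)-y^3/6\}$.

**Theorem 2.1** (Dip test). *Assume (2.1), and let $u>0$. Then $Z$ is almost surely finite, and*
$$P_F\{D(\widehat F)>\eta^3u\}\to P(CZ>u). \tag{2.3}$$
*For each $c\ge0$ the limit $p(c)=\lim_{n\to\infty}P_{F_n}\{D(\widehat F)>\eta^3u\}$ exists, and*
$$p(c)=P\{\zeta(X_c)>2u\},\qquad 0<p(c)<1. \tag{2.4}$$
*If (2.2) also holds, then*
$$p(c)\to1\quad\text{as }c\to\infty. \tag{2.5}$$

This contains Theorem 2.1 of Cheng and Hall (1998a). By Lemma 4.1 below, $\zeta(X_c)$ is their variable $U(c)$, and so our $Z$ has the same law as theirs.

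## 3. The excess mass test, and result (1.2)

For $\lambda>0$, let $E_{nm}(\lambda)$ be the supremum, over unions of $m$ disjoint intervals, of the empirical mass minus $\lambda$ times the length. The excess mass statistic is
$$\Delta_{n2}=\sup_{\lambda>0}\{E_{n2}(\lambda)-E_{n1}(\lambda)\}.$$

**Theorem 3.1.** *For every sample, with or without ties,*
$$2D(\widehat F)=\zeta(\widehat F)=\Delta_{n2}.$$

Equality of the outer terms was noted by Müller and Sawitzki (1991) and proved by Cheng and Hall (1998a). It transfers Theorem 2.1 to the excess mass test.

The middle term shows why the hypotheses must be read as in Section 2. Suppose $f$ equals a constant $\lambda>0$ on an interval, even one well below the mode. There the increments of $n^{1/2}\widehat F_\lambda$ converge to those of a Brownian bridge, so $n^{3/5}D(\widehat F)\to\infty$ in probability. Plateaus that accumulate at a finite end of $S$, each tilted sufficiently little, have the same effect along a subsequence.

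## 4. Technical arguments

Let $\zeta_K$ be defined like $\zeta$, with the four points restricted to $[-K,K]$. Both functionals are nonnegative, and are unchanged by adding an affine function. Both change by at most $2\sup|H-H'|$ when $H$ is replaced by $H'$, the supremum being over the relevant domain.

The substitution $x\mapsto f(x_0)(x-x_0)$ preserves the dip, the constant $C$, the law of $\zeta(X_c)$ and conditions (2.1) and (2.2). It merely rescales the arguments of $\Psi$ and $\Theta$. We therefore assume that
$$x_0=0,\qquad f(0)=1,\qquad f''(0)=-6b .$$
Put $t(x)=F(x)-F(0)$. This maps $S$ onto an open interval $T$ of length 1. Let $Q$ be its inverse.

We need three lemmas. The first two are deterministic.

**Lemma 4.1.** *If $e_1(H)<\infty$, then $e_2(H)-e_1(H)=z(H)$.*

**Proof.** For any quadruple, $e_1\ge\max(\sigma_1,\sigma_3,\sigma_1-\sigma_2+\sigma_3)$. Hence $\sigma_1+\sigma_3-e_1\le\min_j\sigma_j$, which gives $e_2-e_1\le z$.

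Conversely, take a quadruple and any $r\le s$. In the definition of $e_2$ use the points $(r,s,x_3,x_4)$ if $s\le x_3$, the points $(x_1,x_2,r,s)$ if $r\ge x_2$, and the points $(r,x_2,x_3,s)$ otherwise. In each case $e_2\ge H(s)-H(r)+\min_j\sigma_j$. □

**Lemma 4.2.** *Assume (2.1). There is a constant $\kappa>0$ with the following property. Let $\lambda>0$ and $x_1\le\dots\le x_4$ in $S$, and put $t_i=t(x_i)$ and $r=\max|t_i|$. Then at least one step of $F_\lambda$ satisfies*
$$\sigma_j\le-\kappa\,r\,(t_{j+1}-t_j)^2. \tag{4.1}$$
*The same holds for the function $-by^3-\theta y$, for any real $\theta$ and $y_1\le\dots\le y_4$, with $t_i=y_i$.*

**Proof.** Put $g(t)=\log\{\lambda/f(Q(t))\}$ and $d_j=t_{j+1}-t_j$. Then
$$\sigma_j=(-1)^{j-1}\int_{t_j}^{t_{j+1}}(1-e^{g(t)})\,dt .$$
The derivative $g'=-(f'/f^2)\circ Q$ does not depend on $\lambda$, and $g'(t)/t\to6b$ as $t\to0$. By (2.1) we may thus choose $\gamma\in(0,1]$, and then $\epsilon\in(0,\frac12]$ with $[-\epsilon,\epsilon]\subset T$, such that
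$$g'(t)/t\ge2\gamma\quad(t\in T\setminus\{0\}),\qquad g(t)-g(0)\le\frac{\gamma t^2}{8\epsilon^2}\quad(|t|\le\epsilon).$$
Take $\kappa=\gamma\epsilon/8$. We may suppose that $r>0$.

*Case 1: $g(0)\ge-\gamma r^2/8$.* Here $1-e^g\le-g\le\gamma(r^2/8-t^2)$. For $j=1$ or $j=3$ the interval $[t_j,t_{j+1}]$ has an endpoint at $\pm r$, so the average of $t^2$ over it is at least $r^2/4$. Since $d_j\le2r$,
$$\sigma_j\le-\gamma r^2d_j/8\le-\gamma rd_j^2/16\le-\kappa rd_j^2 .$$

*Case 2: $g(0)<-\gamma r^2/8$.* Now $\{g<0\}$ is an interval $(\alpha,\beta)$ containing $[-\epsilon r,\epsilon r]$. For $t\ge0$ we have
$$|g(t)|\ge\gamma|t^2-\beta^2|\ge\gamma\epsilon r|t-\beta|,$$
even if $\beta$ is an endpoint of $T$. The same holds for $t\le0$ with $\alpha$ in place of $\beta$. Writing $m(t)\le1$ for the distance from $t$ to $\{\alpha,\beta\}$, we obtain
$$|1-e^{g(t)}|\ge\tfrac12\min\{1,|g(t)|\}\ge\tfrac12\gamma\epsilon r\,m(t).$$
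Choose $j=1$ if $t_2\le\alpha$. Failing that, choose $j=3$ if $t_3\ge\beta$, and $j=2$ otherwise. Then $(-1)^{j-1}(1-e^g)\le0$ throughout $[t_j,t_{j+1}]$. Neither $\alpha$ nor $\beta$ is interior to this interval, so the integral of $m$ over it is at least $d_j^2/4$. This gives (4.1).

For the last assertion, apply (4.1) with $x_i=\eta y_i$ and $\lambda=1+\theta\eta^2$, divide by $\eta^3$, and let $\eta\to0$. □

From now on we fix $c\ge0$ and sample from $F_n$. Define
$$B_n(y)=\eta^{-3}(\widehat F-F)(Q(\eta y))\quad(\eta y\in T),\qquad B(y)=W(y)+c^3\Psi(y/c),$$
with $B_n(y)=0$ for $\eta y\notin T$. Thus $X_c(y)=B(y)-by^3$. Lemma 4.2 suggests measuring the size of a function $H$ by
$$N_K(H)=\sup\big\{|H(y')-H(y)|-\kappa R(y'-y)^2:\ R\ge K,\ |y|\le R,\ |y'|\le R\big\}.$$
This is nonnegative and nonincreasing in $K\ge0$.

**Lemma 4.3.** *Assume (2.1).*

*(a) On each compact interval, $B_n-B_n(0)$ converges weakly to $B-B(0)$ in the uniform metric.*

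*(b) For each $\delta>0$, both $\limsup_nP\{N_K(B_n)>\delta\}$ and $P\{N_K(B)>\delta\}$ tend to zero as $K\to\infty$.*

**Proof.** Below, $A$ denotes constants not depending on $n$, $h$ or $K$. Write $\widehat F-F_n=V_n\circ F_n$, where $V_n(t)+t$ is a uniform empirical distribution function. The process $V_n(t)/(1-t)$ is a martingale. Doob's inequality and the eighth central moment of the binomial distribution give
$$E\sup_{t\le m}|V_n(t)|^8\le A\,(m/n)^4\qquad(1/n\le m\le\tfrac12).$$
The increments of $V_n$ have the same law on every interval of length $m$.

The density of $F_n$ is $\{1+O(\eta^2)\}f$, uniformly. So for large $n$ the map $y\mapsto F_n(Q(\eta y))$ is $2\eta$-Lipschitz, and $\eta^{-3}(F_n-F)(Q(\eta y))$ is $A$-Lipschitz. Taking $m=2\eta h$, we find that on every interval $J$ of length $h\in[\eta^4,1]$ the oscillation of $B_n$ satisfies
$$E\operatorname{osc}(B_n,J)^8\le Ah^4. \tag{4.2}$$
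By Brownian scaling, $B$ satisfies (4.2) for all $h\le1$.

(a) The mean of $B_n(y)$ tends to $c^3\Psi(y/c)$. The centred part of $B_n(y)-B_n(0)$ is a sum of $n$ independent terms bounded by $\eta^2$, and its covariance function tends to that of $W$. Lindeberg's theorem gives convergence of finite-dimensional distributions.

Now cover the compact interval by cells of length $h$. By (4.2), the probability that the oscillation on some cell exceeds $\delta$ is at most $Ah^3\delta^{-8}$ for large $n$. This is asymptotic equicontinuity.

(b) Let $K\ge1$ and $\delta'=\min(\delta/3,\kappa/2)$. For each $\rho=2^k\ge K$, cover $[-\rho,\rho]$ by at most $4\rho^{3/2}$ consecutive cells of length $\rho^{-1/2}$. By (4.2) and Markov's inequality, the probability that $B$ oscillates by more than $\delta'$ on any of these cells is at most
$$A\sum_{2^k\ge K}2^{-k/2}\le AK^{-1/2}.$$
Outside this event, take $R\ge K$ and the $\rho$ with $R\le\rho<2R$. For $|y|,|y'|\le R$,
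$$|B(y')-B(y)|\le\delta'(2+\rho^{1/2}|y'-y|)\le\delta'\{3+\rho(y'-y)^2\}\le\delta+\kappa R(y'-y)^2 .$$
Hence $N_K(B)\le\delta$.

The same argument applies to $B_n$ once $1/\eta\ge K$. Indeed $B_n$ vanishes for $|y|\ge1/\eta$, so only $R\le1/\eta$ need be considered. The cells then have length at least $(\eta/2)^{1/2}$, which exceeds $\eta^4$ for large $n$. □

**Proof of Theorem 2.1.** We use Theorem 3.1, whose proof below relies only on Lemma 4.1.

*Convergence.* Put
$$Y_n(y)=\eta^{-3}\{\widehat F(\eta y)-\widehat F(0)-\eta y\}.$$
For fixed $K$ and large $n$, we claim that
$$\zeta_{2K}(Y_n)\le2\eta^{-3}D(\widehat F)\le\max\{\zeta_{2K}(Y_n),N_K(B_n)\}. \tag{4.3}$$
The middle term is $\eta^{-3}\zeta(\widehat F)$, so the first inequality is immediate.

For the second, consider a quadruple at which all steps of $\widehat F_\lambda$ are positive. Then $\lambda>0$, and both $(x_1,x_2]$ and $(x_3,x_4]$ contain observations. Moving $x_1$ and $x_4$ inwards if necessary, which only increases the steps, we may assume that all four points lie in $S$. Put $y_i=t(x_i)/\eta$ and $R=\max|y_i|$.

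If $R<K$, then all $|x_i|\le2K\eta$, so the smallest step is at most $\eta^3\zeta_{2K}(Y_n)$. If $R\ge K$, Lemma 4.2 provides a step of $\widehat F_\lambda$ that is at most
$$\eta^3\big\{|B_n(y_{j+1})-B_n(y_j)|-\kappa R(y_{j+1}-y_j)^2\big\}\le\eta^3N_K(B_n).$$
This proves (4.3). The last assertion of Lemma 4.2 gives in the same way, for every $K\ge0$,
$$\zeta_K(X_c)\le\zeta(X_c)\le\max\{\zeta_K(X_c),N_K(B)\}. \tag{4.4}$$
By Lemma 4.3(b) and monotonicity, $N_K(B)\downarrow0$ almost surely. So $\zeta(X_c)$ is finite, and is the limit of $\zeta_K(X_c)$.

Uniformly on compact intervals we have $t(\eta y)/\eta\to y$ and
$$Y_n(y)=B_n\{t(\eta y)/\eta\}-B_n(0)-by^3+o(1).$$
Lemma 4.3(a) and continuity of $\zeta_{2K}$ show that $\zeta_{2K}(Y_n)\to\zeta_{2K}(X_c)$ in distribution. By (4.3) and (4.4), the errors due to truncation at $2K$ are at most $N_K(B_n)$ and $N_K(B)$. Letting $n\to\infty$ and then $K\to\infty$, we conclude from Lemma 4.3(b) that
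$$2\eta^{-3}D(\widehat F)\to\zeta(X_c)\quad\text{in distribution.} \tag{4.5}$$

*The limit has no positive atoms and is unbounded.* Suppose $\zeta(X_c)>0$. By (4.4) it equals $\zeta_K(X_c)$ for some $K$. This supremum is attained, because $\lambda$ is bounded when all steps exceed a fixed $\delta>0$. Indeed, if $\lambda\ge0$ then $X_c(x_2)-X_c(x_1)\ge\delta+\lambda(x_2-x_1)$. Uniform continuity on $[-K,K]$ bounds $x_2-x_1$ from below, and hence $\lambda$ from above. For $\lambda\le0$, use the second step.

The maximizing points are distinct, since the steps are positive. Hence $\zeta(X_c)$ equals one of the countably many variables $M_J(X_c)$, where $J=(J_1,\dots,J_4)$ is an increasing sequence of disjoint compact intervals with rational endpoints, and $M_J$ is defined like $\zeta$ with $x_i\in J_i$.

We now use a standard device for Gaussian suprema. Take a smooth, compactly supported $\phi$ that equals 0 on $J_1\cup J_3$ and 1 on $J_2\cup J_4$. The normal variable $\xi=\int\phi'\,dW/\int\phi'^2$ is independent of the increments of $X_c-\xi\phi$. All three steps of $\phi$ equal 1, so
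$$M_J(X_c)=\xi+M_J(X_c-\xi\phi),$$
a sum of independent terms. Thus each $M_J(X_c)$ has no atoms and is unbounded above. It follows that $\zeta(X_c)$ has no positive atoms. By (4.5), $p(c)$ exists and equals $P\{\zeta(X_c)>2u\}$. Since $\zeta\ge M_J$, we also have $p(c)>0$.

*The bound $p(c)<1$.* Choose $K$ so large that $c^3\Psi(y/c)=0$ for $|y|\ge K$, and $P\{N_K(W)\le u/2\}>0$. The latter is possible by Lemma 4.3(b) with $c=0$. Let $\bar y$ be the point of $[-K,K]$ nearest to $y$, and put $W^\circ(y)=W(y)-W(\bar y)$. Then $B(y)=B(\bar y)+W^\circ(y)$, and (4.4) with $K=0$ gives
$$\zeta(X_c)\le N_0(B)\le\operatorname{osc}(B,[-K,K])+N_0(W^\circ).$$
The two terms on the right are independent. The first is at most $u$ with positive probability, because Wiener measure has full support.

For the second, $W^\circ$ vanishes on $[-K,K]$, and its increment over any interval is a sum of increments of $W$ over at most two non-overlapping subintervals. Hence $N_0(W^\circ)\le2N_K(W)$, which is also at most $u$ with positive probability. This completes the proof of (2.4).

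*Results (2.3) and (2.5).* Here we follow Cheng and Hall. Since $C=(6b)^{-1/5}$, the process $X_0(C^2y)$ has the same law as $C\{W(y)-y^3/6\}$. Therefore $\zeta(X_0)$ has the law of $2CZ$, and (2.3) is the case $c=0$ of (2.4).

Under (2.2), Lemma 4.1 gives points $y_1<\dots<y_4$ at which all steps of $\Theta$ exceed some $\delta>0$. Since $X_c(cy)=W(cy)+c^3\Theta(y)$,
$$\zeta(X_c)\ge c^3\delta-2\max_i|W(cy_i)|=c^3\delta-O_p(c^{1/2}).$$
This tends to infinity in probability, proving (2.5). □

**Proof of Theorem 3.1.** For $\lambda>0$ we have $E_{nm}(\lambda)=e_m(\widehat F_\lambda)$, $m=1,2$, while $z(\widehat F_\lambda)=0$ for $\lambda\le0$. So Lemma 4.1 gives $\Delta_{n2}=\zeta(\widehat F)$.

If $G$ is unimodal, then $G_\lambda$ is successively nonincreasing, nondecreasing and nonincreasing, some phases possibly being absent. Thus $\zeta(G)=0$ and $\zeta(\widehat F)\le2\sup|\widehat F-G|$. Hence $\zeta(\widehat F)\le2D(\widehat F)$.

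For the converse, note that $\zeta(\widehat F)\le\frac12$, because $\sigma_1+\sigma_3\le1$ when $\lambda>0$. Take any $\varepsilon$ with $\zeta(\widehat F)<2\varepsilon<1$, and put $F^\pm=\widehat F\pm\varepsilon$. It suffices to construct a unimodal distribution function between $F^-$ and $F^+$. Suppose first that every atom of $\widehat F$ has mass less than $2\varepsilon$.

Choose observations $v<w$ maximizing
$$\mu=\frac{F^-(w)-F^+(v-)}{w-v},$$
and let $L$ be the line through $(v,F^+(v-))$ and $(w,F^-(w))$. The extreme observations show that $\mu>0$. By maximality, $F^-(s)-F^+(r-)\le\mu(s-r)$ for all real $r\le s$. Therefore
$$L\le F^+\ \text{ on }(-\infty,w],\qquad L\ge F^-\ \text{ on }[v,\infty).$$

Now let $x<v$ be an observation with $F^-(x)>L(x)$. Choose an observation $s\in(x,v]$ minimizing
$$\lambda=\frac{F^+(s-)-F^-(x)}{s-x},$$
and let $L_x$ be the line through $(x,F^-(x))$ with slope $\lambda$. The numerator is at least $2\varepsilon$, and comparison with $s=v$ gives $0<\lambda<\mu$. By minimality, $L_x\le F^+$ on $[x,v]$ and $L_x(v)\le F^+(v-)=L(v)$. In particular $L_x\le L$ on $[v,w]$, so $L_x(w)\le F^-(w)$.

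For $r<x$, the steps of $\widehat F_\lambda$ at the points $(r,\,x,\,s-,\,w)$ are
$$2\varepsilon+L_x(r)-F^+(r),\qquad 2\varepsilon,\qquad 2\varepsilon+F^-(w)-L_x(w).$$
The last two are at least $2\varepsilon$. Since $\zeta(\widehat F)<2\varepsilon$, the first must be less than $2\varepsilon$. Thus $L_x\le F^+$ on all of $(-\infty,w]$.

On $(-\infty,w]$, let $G$ be the maximum of $0$, $L$ and the finitely many lines $L_x$. It is convex and nondecreasing, vanishes far to the left, equals $L$ on $[v,w]$, and lies below $F^+$. It lies above $F^-$ at each observation, and hence throughout $(-\infty,w]$. The mirror-image construction on $[v,\infty)$ gives a concave function within the band that equals $L$ on $[v,w]$ and equals 1 far to the right. Together they form the required distribution function.

Finally, suppose some atom has mass at least $2\varepsilon$. Put $v=w$ at that atom, omit $L$, and construct $L_x$ for every observation $x<v$. We still have $L_x(w)\le F^+(v-)\le F^-(w)$, so the same argument applies on each side of $v$. The two halves satisfy $G(v-)\le F^+(v-)\le F^-(v)\le G(v)$. They therefore form a unimodal distribution function, possibly with an atom at its mode. □
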